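# On Nesting Posterior Expectations of a Common Model: Unbiased and Rate-Optimal Estimation for Smooth Links at Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for repeatedly nested Monte Carlo usually assume that every conditional distribution can be sampled. In nested inference these distributions are posteriors, available only through importance weights. We study the case where they are posteriors of one simulable model, the depth is fixed, and the functions linking the levels are bounded with three bounded derivatives.

We show that such a nested expectation is the mean of a simulable random variable whose variance is bounded, with no moment condition on the weights. We then give a tuning-free estimator with expected cost $O(T)$ and root mean squared error $O(\sum_k\mathbb E\min\{1,\sqrt{r_k/T}\})$, where $r_k$ is the normalized weight at level $k$ of a draw from the model. For every prescribed bound on the tails of the weights, we prove a matching worst-case lower bound.

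The standard Monte Carlo rate is therefore governed by the weight moment of order $3/2$, at every fixed depth. No moment of order below two suffices in the worst case if the samples are allocated in advance, or if a link has a kink. We also obtain an exact single-expectation formula and the minimax error for the expected information gain.

## 1 Introduction

Nested expectations arise whenever a model contains a step of inference. An experimenter values a study by the posterior it will produce. An agent chooses an action by inferring what another agent has inferred.

Rainforth et al. (2018) analyzed nested Monte Carlo (NMC) at depth $D$. For smooth problems they obtained a root mean squared error (RMSE) of $O(T^{-1/(D+2)})$ from $T$ samples. They also identified several special cases that reduce to a single expectation.

Their general theorem draws exactly from the conditional distribution at each level. In the examples above that distribution is a posterior, and one typically has only a proposal and unnormalized weights. The weights may be unbounded or have infinite variance. It is then unclear what accuracy is possible, and whether the losses compound with depth.

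We answer these questions when all levels condition the same generative model on different observations. This covers sequential experiments and reasoning between agents who share a prior. For fixed depth and bounded, three times differentiable links with bounded derivatives, our results are as follows.

- The problem always reduces to a single expectation with bounded variance (Theorem 1).
- One estimator, with no knowledge of the weights, attains an explicit error bound determined by their distribution (Theorem 2). It converges at rate $T^{-1/2}$ once the weights have a moment of order $3/2$.
- This bound is minimax up to constants, for every budget and every tail envelope. It fails for non-adaptive schemes and for merely Lipschitz links (Theorem 3).

The main idea is to reverse the order of simulation. Importance sampling struggles with rare states of large weight, but forward simulation of the model produces these states at their correct frequency. We start at such a state, at whichever level it matters, and simulate the enclosing levels afterwards.

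### 1.1 Related Work

Given exact conditional samplers, Syed and Wang (2023) attain the standard rate for smooth links at any fixed depth. They recursively apply the randomized multilevel method of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Sun et al. (2026) and Şen et al. (2026) develop this approach further. We use the same recursion as a subroutine (Lemma 3). Without exact samplers, Rainforth (2018) proves NMC-type rates for nested importance sampling, and Wang and Wang (2022) use coupled Markov chains.

For the expected information gain, a depth-one problem, Goda et al. (2020) reach the standard rate using weight moments above order two together with logarithmic moments. Goda et al. (2022) treat its gradient, again using moments above order two.

It is well known that a simulated parameter is an exact posterior draw for its own simulated data. This underlies the bounds of Grosse et al. (2015) and Foster et al. (2020), and pairs of biased bounds remain in use for evaluating designs (Kerrigan et al., 2026). We use the same observation to obtain identities.

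Several other ingredients have precedents:

- the slice variable (Neal, 2003);
- truncated weights (Ionides, 2008; Block and Polyanskiy, 2023);
- adaptive inner sample sizes (Broadie et al., 2011; Giles and Haji-Ali, 2019);
- inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020).

Reaching a configuration from its easiest end is reminiscent of degree ordering in sublinear graph algorithms (Eden et al., 2017). Our error formula is in the spirit of the sample size law for importance sampling of Chatterjee and Diaconis (2018).

## 2 Problem Formulation

Let $\omega\sim P$ be a complete run of a generative model on a standard Borel space. Level $k\in\{1,\dots,D\}$ observes a signal $Y_k(\omega)$. Given $\mathbb R^d$-valued functions $f_0,\dots,f_D$, called links, set $h_D=f_D$ and

$$
\gamma_k(y)=\mathbb E[h_k(\omega)\mid Y_k=y],\qquad h_{k-1}(\omega)=f_{k-1}\big(\omega,\gamma_k(Y_k(\omega))\big).
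$$

The target is $I=\mathbb E[h_0(\omega)]$. The signals need not refine one another.

For each $k$ we have a proposal $q_k(\cdot\mid y)$ concentrated on $\{Y_k=y\}$ and a finite weight $w_k\ge0$. For almost every $y$ they satisfy

$$
P(d\omega\mid Y_k=y)=\frac{w_k(\omega)\,q_k(d\omega\mid y)}{Z_k(y)},\qquad 0<Z_k(y)<\infty, \tag{1}
$$

where $Z_k$ is unknown. A draw from $P$ or $q_k$ costs one unit. So does an evaluation of $w_k$, of $f_k$, or of the Jacobian $\partial f_k$ in the second argument.

For sequential experiments, $\omega=(\theta,y^{(1:D)})$ and $Y_k=y^{(1:k)}$. The proposal redraws $\theta$ from the prior and simulates the future, and $w_k=p(y^{(1:k)}\mid\theta)$. For two agents reasoning about each other, $Y_k$ alternates between their observations. Exact conditional sampling is the case $w_k\equiv1$.

**Assumption S.** For $k<D$, the map $v\mapsto f_k(\omega,v)$ is $C^3$ on $\mathbb R^d$. This map, its first three derivatives, and $f_D$ are bounded in norm by $K$, uniformly in $\omega$.

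Unless stated otherwise, $C$ denotes a constant depending only on $D,d,K$. The difficulty of a problem will be measured by

$$
r_k=\frac{w_k(\omega)}{Z_k(Y_k(\omega))}\quad(\omega\sim P),\qquad
\Psi(T)=\sum_{k=1}^D\mathbb E\min\Big\{1,\sqrt{r_k/T}\Big\}.
$$

By (1), $\mathbb E[r_k^s]$ is the moment of order $1+s$ of the normalized weights under the proposal, averaged over the signal. Finite weight variance thus corresponds to $\mathbb E r_k<\infty$. Budgets $T$ are positive integers.

## 3 Convergence of Nested Inference

We begin with the intuition. If the weights are capped at a known height, the resulting posterior can be sampled exactly by rejection. We recover $I$ by raising all caps from zero to infinity and adding up the changes.

The change at a given level and height is caused by states whose weight exceeds the cap. A run of the model supplies such a state with the right probability. To find its effect on $I$, we must travel outwards through the enclosing levels. This is possible because capped resampling is reversible with respect to $P$.

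### 3.1 Reformulation as a Single Expectation

Fix a level $k$ and a signal $y$, and suppress both from the notation. For $t>0$ define

$$
m(t)=\int\min(w,t)\,dq,\quad p(t)=\frac{m(t)}t,\quad \pi_t=\frac{\min(w,t)\,q}{m(t)},\quad \alpha_t=\min\Big(1,\frac tw\Big).
$$

Accepting a proposal with probability $\min(1,w/t)$ samples $\pi_t$ in $1/p(t)$ trials on average. We write $\pi_th=\int h\,d\pi_t$.

Caps at different signals must be put on a common scale without knowing $Z$. To do so, draw independent $\omega_i\sim q(\cdot\mid y)$ and uniforms $U_i$ on $(0,1)$, and put $X_i=w(\omega_i)/U_i$. Set $t_1=0$, and for $n\ge2$ let $t_n$ be the second largest of $X_1,\dots,X_n$. We call $(t_n)$ the *ladder* at $y$.

For $\omega\sim P$, an independent uniform $U$, and the ladder at $y=Y_k(\omega)$, define

$$
S=Uw(\omega),\qquad G=\min\{n:t_n\ge S\}.
$$

We write $S_k,G_k$ when the level matters.

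The capped version of the problem is given by $h_D^n=f_D$ and

$$
h^n_{k-1}=\mathcal T_k^nh_k^n,\qquad
(\mathcal T_k^nh)(\omega)=\mathbb E_{t=t_n}\big[\alpha_t(\omega)f_{k-1}(\omega,\pi_th)\big]. \tag{2}
$$

The expectation is over a fresh ladder at $Y_k(\omega)$. Here and below, the integrand is zero when $t=0$.

For $n\ge2$, the effect of the enclosing levels is carried by matrices $A_0^n=\mathrm{Id}$ and

$$
A_k^n(\omega)=\mathbb E_{t=t_{n-1}}\Big[\alpha_t(\omega)\,\pi_t\big[A^n_{k-1}J_k^n(\cdot,t)\big]\Big], \tag{3}
$$

where

$$
J_k^n(\omega,t)=\int_0^1\partial f_{k-1}\big(\omega,(1-\lambda)\pi_th_k^{n-1}+\lambda\pi_th_k^n\big)\,d\lambda .
$$

Finally, with $v=\pi_th_k^n$, let

$$
\psi_k^n(\omega,t)=A^n_{k-1}(\omega)f_{k-1}(\omega,v)+\pi_t\big[A^n_{k-1}\,\partial f_{k-1}(\cdot,v)\big]\big(h_k^n(\omega)-v\big). \tag{4}
$$

Every distribution in (2)–(4) can be sampled exactly, and none of these formulas involves $Z_k$.

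**Theorem 1.** *Under Assumption S, $|\psi_k^n|\le C$ and*

$$
I=\mathbb E\sum_{k=1}^D\psi_k^{G_k}(\omega,S_k). \tag{5}
$$

*Each $\psi_k^n(\omega,t)$ has an unbiased estimator $\hat\psi_k^n(\omega,t)$ with second moment at most $C$ and expected cost at most $C(n+1/p(t))$. Hence $I$ has an unbiased estimator that halts almost surely and has variance at most $C$, for all weights satisfying (1).*

*Proof.* See Appendix B.

### 3.2 Convergence Rate

Heavy-tailed weights affect this estimator only through its running time. To control that time, draw independent $L_k$ with $\mathbb P(L_k\ge n)=n^{-1/2}$, and abandon the search for $G_k$ after $\min(L_k,T)$ proposals. One replicate is

$$
R_T=\sum_{k=1}^D\mathbb 1\{G_k\le\min(L_k,T)\}\,\sqrt{G_k}\;\hat\psi_k^{G_k}(\omega,S_k). \tag{6}
$$

A pilot run chooses the number of replicates. Add independent copies of

$$
Q=\sum_{k=1}^D\min(G_k,L_k,T)
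$$

until the sum reaches $T$, and let $N'$ be the number used. Repeat this independently to get $N''$. Our estimator $\hat I_T$ is the average of $N=\max(N',N'')$ fresh copies of $R_T$.

**Theorem 2.** *Under Assumption S, for every $T$ the estimator $\hat I_T$ has expected cost at most $CT$ and*

$$
\big(\mathbb E|\hat I_T-I|^2\big)^{1/2}\le C\,\Psi(T).
$$

*Moreover, $R_\infty$ is unbiased, and both its second moment and its expected cost are at most $C\sum_k\mathbb E\sqrt{r_k}$.*

*Proof.* See Appendix C.

Since $\Psi(T)\to0$ by dominated convergence, $\hat I_T$ is consistent for all weights satisfying (1). If each $\mathbb E\sqrt{r_k}$ is finite, RMSE $\varepsilon\le1$ costs

$$
O\Big(\varepsilon^{-2}\big(\textstyle\sum_k\mathbb E\sqrt{r_k}\big)^2\Big).
$$

Note that the weights of different levels enter through a sum rather than a product.

### 3.3 Lower Bounds

The limits are already visible at $D=1$. Consider models with finite parameter and outcome spaces, a uniform prior used as the proposal, a likelihood $w=p(y\mid\theta)$, and an integrand $|\phi(\theta,y)|\le1$. Let $\gamma(y)=\mathbb E[\phi\mid y]$. For a finite random variable $\rho\ge1$, let $\mathcal M(\rho)$ be the class of such models with

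$$
\mathbb P(r\ge t)\le\mathbb P(\rho\ge t)\quad\text{for all }t.
$$

We give algorithms more access than ours uses. They know both spaces. At unit cost they may simulate $y$ from any chosen $\theta$, or evaluate the likelihood and $\phi$ at any chosen pair. This permits sample reuse, Markov chains and learned proposals.

Call an algorithm *non-adaptive* if, before seeing any answer, it fixes its simulation inputs and the pairs ($\theta$, $i$-th simulated outcome) to be evaluated. These choices may be random. NMC with the prior as proposal is non-adaptive, as are its multilevel versions with fixed or independently randomized sample sizes.

**Theorem 3.** *Consider an algorithm whose expected cost is at most $T$ on every model in $\mathcal M(\rho)$. Let $\varepsilon$ be its worst-case RMSE over this class, and let $\Lambda(T)=\sup_{t\ge2}\min\{\mathbb P(\rho\ge t),\,t/T\}$.*

*(a) For the target $\mathbb E[\gamma(y)^2]$, we have $\varepsilon\ge\frac1{400}\mathbb E\min\{1,\sqrt{\rho/T}\}$.*

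*(b) For the same target and a non-adaptive algorithm, $\varepsilon\ge\Lambda(T)/1000$.*

*(c) For the target $\mathbb E|\gamma(y)|$ and any algorithm, $\varepsilon\ge\Lambda(T)/1000$.*

*Proof.* See Appendix D.

The link $v^2$ satisfies Assumption S after modification outside $[-1,1]$. The problem can also be padded to any depth by levels with $Y_k(\omega)=\omega$. Now take $K$ above an absolute constant, and consider all depth-$D$ problems satisfying Assumption S in which each $r_k$ is stochastically dominated by $\rho$. By Theorems 2 and 3(a), their minimax RMSE is

$$
\mathbb E\min\{1,\sqrt{\rho/T}\},
$$

up to factors in error and cost that depend only on $D,d,K$. By monotone convergence, this is $O(T^{-1/2})$ if and only if $\mathbb E\sqrt\rho<\infty$.

For example, suppose $\mathbb P(\rho\ge t)=t^{-s}$ for $t\ge1$, with $\frac12<s<1$. Our estimator has the standard rate. Every non-adaptive scheme has worst-case error of order at least $T^{-s/(1+s)}$.

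## 4 Special Cases

### 4.1 Linear Links

We have not controlled how $C$ grows with $D$. For iterated conditional expectations, such as one agent's expectation of another's expectation, the growth is polynomial.

**Theorem 4.** *Let $d=1$, $|f_D|\le1$, and $f_k(\omega,v)=g_k(\omega)v$ with $|g_k|\le1$ for $k<D$. Put $\Sigma=\sum_k\mathbb E\sqrt{r_k}$. Then $I$ has an unbiased estimator with variance at most $CD\Sigma$ and expected cost at most $C\Sigma$, where $C$ is an absolute constant.*

*Proof.* See Appendix E.

### 4.2 A Gaussian Model

The moment order matters even when the weight variance is finite. Let $(\theta,y)$ be standard bivariate normal with correlation $\xi$, and propose from the prior. The mutual information is $\mathcal I=-\frac12\log(1-\xi^2)$.

Diagonalizing the covariance gives $\log r=\mathcal I+\xi(z_1^2-z_2^2)/2$ for independent standard normals $z_1,z_2$. Therefore

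$$
\mathbb E r=e^{2\mathcal I},\qquad (\mathbb E\sqrt r)^2=\frac{e^{\mathcal I}}{1-\xi^2/4}\le\tfrac43e^{\mathcal I}.
$$

Our cost bound thus scales as the square root of the second moment of the weights.

## 5 Applications

### 5.1 Bayesian Experimental Design

Theorem 2 covers smooth utilities of posterior means of bounded quantities, such as the expected posterior variance. With the prior as proposal, the expected information gain is $\mathcal I=\mathbb E\log r$. It lies outside Assumption S, but it has a simpler formula of its own.

Take $D=1$, let $G'=\min\{i:X_i\ge S\}$, and let $H_n=\sum_{i=1}^n1/i$ with $H_0=0$.

**Theorem 5.** *Assume only (1).*

*(a) $\mathbb E\log r=\mathbb E[H_{G'-1}]$ in $[0,\infty]$.*

*(b) Conditionally on $y$, the variable $\log w(\omega)-H_{G'-1}$ has mean $\log Z(y)$ and variance at most $4+\pi^2/6$.*

*(c) If $\mathbb E\log r<\infty$, a tuning-free estimator of it has expected cost at most $CT$ and RMSE at most $C\,\mathbb E\log(1+\sqrt{r/T})$, where $C$ is absolute.*

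*(d) If $\rho\ge2$, every algorithm with expected cost at most $T$ on $\mathcal M(\rho)$ has worst-case RMSE at least $\frac1{400}\mathbb E\log(1+\sqrt{\rho/T})$ for $\mathcal I$.*

*Proof.* See Appendix F.

### 5.2 Variational Objectives

A hierarchical variational distribution has an intractable density $Z(y)=\int q(y\mid\theta)q(d\theta)$. However, each of its samples comes with the $\theta$ that generated it. Theorem 5(b) therefore gives an unbiased estimate of the log-density term in the variational objective. The added variance is below six, although the running time depends on the weights.

### 5.3 Nested Probabilistic Programs

Suppose a chain of nested queries conditions one generative program on different sets of variables with evaluable densities. Likelihood weighting then supplies $q_k$ and $w_k$. If the returned expectations are used through links satisfying Assumption S, such as softmax choices with bounded utilities, Theorems 1 and 2 apply. Queries that use different priors are outside our setting.

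## 6 Conclusions

For smooth, bounded nested inference in a common model at fixed depth, we have given an exact reduction to one expectation and determined the minimax error up to constants. Forward simulation and importance weights suffice for the standard Monte Carlo rate, even for many weights of infinite variance.

We have not determined the best dependence on depth for nonlinear links, the least smoothness that suffices, or an upper bound matching Theorem 3(c). Our cost guarantees hold in expectation, and we report no experiments.

---

## Appendix A: Slices and Ladders

Fix $k$ and $y$. By (1),

$$
\alpha_t(\omega)P(d\omega\mid y)=\frac{m(t)}Z\pi_t(d\omega), \tag{7}
$$

and the conditional law of $(\omega,S)$ given $y$ is

$$
Z^{-1}\mathbb 1\{0<s<w(\omega)\}\,q(d\omega\mid y)\,ds. \tag{8}
$$

Thus $S$ has the continuous distribution function $m(s)/Z$. Consequently $V=m(S)/Z$ is uniform given $y$, and

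$$
\frac1{p(S)}=\frac{S/Z}{V}=\frac{Ur}{V}. \tag{9}
$$

Given $y$, the ladder is independent of $(\omega,S)$, and $\mathbb P(X_i\ge t\mid y)=p(t)>0$. So, given $(\omega,S)$, the variable $G$ is the time of the second success in Bernoulli trials with probability $p(S)$. In particular it is finite almost surely.

Because $\pi_t\ll P(\cdot\mid y)$, every state at which we evaluate a link or start a ladder has a law absolutely continuous with respect to $P$. We may therefore ignore $P$-null sets.

**Lemma 1.**

*(i) $\mathbb E[\mathbb 1\{t_n>0\}/p(t_n)\mid y]\le n$.*

*(ii) If $g$ is concave and nondecreasing with $g(0)=0$, then $\mathbb E\,g(p(S)^{-1/2})\le2\,\mathbb E\,g(\sqrt r)$.*

*(iii) Put $p=p(S)$ and $b=\min(p^{-1/2},\sqrt T)$, allowing $T=\infty$. Conditionally on $(\omega,S)$,*

$$
\frac b2\le\mathbb E\sqrt{\min(G,T)}\le\sqrt2\,b,\qquad \frac1p\,\mathbb E\big[G^{-1/2}\mathbb 1\{G\le T\}\big]\le b.
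$$

*Proof.* (i) The case $n=1$ is trivial. Set $p(0)=1$. Since $p$ is the survival function of $X_i$, the variables $p(X_i)$ are independent and stochastically at least uniform. Their second smallest is $p(t_n)$. The second smallest of $n$ uniforms is $\mathrm{Beta}(2,n-1)$, whose reciprocal has mean $n$.

(ii) By (9) and concavity, $g(p(S)^{-1/2})\le V^{-1/2}g(\sqrt{S/Z})$. Given $y$, the first factor is nonincreasing in $S$ and the second is nondecreasing. Chebyshev's association inequality bounds the mean of the product by the product of the means. Now use $\mathbb E[V^{-1/2}\mid y]=2$ and $S/Z\le r$.

(iii) We have $\mathbb EG=2/p$ and $\mathbb E[1/(G-1)]=p$. Markov's inequality for the number of successes gives $\mathbb P(G\le x)\le xp/2$. The first lower bound follows from $\mathbb P(G>1/p)\ge\frac12$, and the first upper bound from Jensen's inequality. By Cauchy–Schwarz, the last expectation is at most $\sqrt{p\min(1,pT)}=pb$. ∎

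## Appendix B: Proof of Theorem 1 – Exact Reformulation

We first compute the effect of raising one cap.

**Lemma 2.** *Fix $k$ and $y$, and write $f=f_{k-1}$. Let $h$ be a bounded vector function and $A$ a bounded matrix function. Put $v(t)=\pi_th$, $\Phi(0)=0$, and*

$$
\Phi(t)=\int\alpha_t(\omega)A(\omega)f(\omega,v(t))\,P(d\omega\mid y),
$$

$$
\psi(\omega,t)=A(\omega)f(\omega,v(t))+\pi_t[A\,\partial f(\cdot,v(t))]\,\big(h(\omega)-v(t)\big).
$$

*Then, for $0\le t\le t'$,*

$$
\Phi(t')-\Phi(t)=\mathbb E\big[\mathbb 1\{t<S\le t'\}\,\psi(\omega,S)\mid y\big].
$$

*Proof.* The functions $m(t)$ and $m(t)v(t)=\int\min(w,t)h\,dq$ are Lipschitz. Hence $v$ is locally Lipschitz on $(0,\infty)$. At every $t$ that is not an atom of $w$ under $q$,

$$
m(t)v'(t)=\int\mathbb 1\{w>t\}\,(h-v(t))\,dq.
$$

We have $Z\Phi(t)=\int\min(w,t)\,Af(\cdot,v(t))\,dq$. The integrand is locally Lipschitz in $t$, uniformly in $\omega$. So $\Phi$ is locally Lipschitz, and at the same points $t$,

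$$
Z\Phi'(t)=\int\mathbb 1\{w>t\}Af\,dq+\pi_t[A\,\partial f]\,m(t)v'(t)=\int\mathbb 1\{w>t\}\,\psi(\cdot,t)\,dq.
$$

The function $\psi$ is bounded, and $\Phi(t)\to0$ as $t\downarrow0$. Integrating in $t$ and using (8) proves the claim. ∎

**The identity.** By induction, $|h_k^n|\le K$ and $\|A_k^n\|\le K^k$. Hence $|\psi_k^n|\le C$.

Fix $n\ge2$ and write $\Delta_k=h_k^n-h_k^{n-1}$. Then

$$
\Delta_{k-1}=\big(\mathcal T_k^nh_k^n-\mathcal T_k^{n-1}h_k^n\big)+\big(\mathcal T_k^{n-1}h_k^n-\mathcal T_k^{n-1}h_k^{n-1}\big).
$$

Multiply on the left by $A_{k-1}^n$ and integrate against $P$.

For the first bracket, apply Lemma 2 between $t_{n-1}$ and $t_n$, conditionally on the signal and the ladder. Since $\{t_{n-1}<S_k\le t_n\}=\{G_k=n\}$, this bracket contributes $\mathbb E[\mathbb 1\{G_k=n\}\psi_k^n(\omega,S_k)]$.

The second bracket equals $\mathbb E_{t=t_{n-1}}[\alpha_t(\omega)J_k^n(\omega,t)\,\pi_t\Delta_k]$. By (7), it contributes

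$$
\mathbb E_{y,\,t=t_{n-1}}\Big[\frac{m(t)}Z\,\pi_t\big[A^n_{k-1}J_k^n(\cdot,t)\big]\,\pi_t\Delta_k\Big].
$$

Now apply (7) in the opposite direction, attaching $m(t)/Z$ to the last factor. By (3), the result is $\mathbb E[A_k^n\Delta_k]$. This is the step that reverses the order of simulation. We have shown that

$$
\mathbb E[A^n_{k-1}\Delta_{k-1}]=\mathbb E\big[\mathbb 1\{G_k=n\}\psi_k^n(\omega,S_k)\big]+\mathbb E[A_k^n\Delta_k].
$$

Sum over $k$, using $A_0^n=\mathrm{Id}$ and $\Delta_D=0$. Then sum over $n$, using $h_0^1=0$. This gives

$$
\mathbb E h_0^n=\sum_{k=1}^D\mathbb E\big[\mathbb 1\{G_k\le n\}\,\psi_k^{G_k}(\omega,S_k)\big]. \tag{10}
$$

It remains to identify the limit of the left side. Let $e_k=\mathbb E|h_k^n-h_k|$ and $z=m(t_n)/Z$, so that $\mathbb E[1-z]=\mathbb P(G_k>n)$. By (7), $z\pi_{t_n}\le P(\cdot\mid y)$ as measures. Therefore

$$
z\,|\pi_{t_n}h_k^n-\gamma_k(y)|\le\mathbb E\big[|h_k^n-h_k|\,\big|\,y\big]+2K(1-z).
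$$

Comparing (2) with the definition of $h_{k-1}$ now yields

$$
e_{k-1}\le Ke_k+(K+2K^2)\,\mathbb P(G_k>n).
$$

As $e_D=0$, we get $e_0\to0$. Dominated convergence in (10) proves (5).

**The estimator.** Call a function $g(x)$ *estimable at cost $c(x)\ge1$* if, for every integer $j\ge1$, it has an unbiased estimator with $L^j$ norm at most $C_j$ and expected cost at most $C_jc(x)$. Here $C_j$ depends only on $j,D,d,K$.

Independent runs show that sums and products of estimable functions are estimable at the sum of their costs. An average of an estimable function over a simulable input is also estimable. Its cost is the expected cost of drawing that input plus the average of $c$. The next lemma is the construction of Blanchet and Glynn (2015), used with higher moments as in Syed and Wang (2023).

**Lemma 3.** *Let $g$ be estimable at cost $c$. Let $F(x,\cdot)$ be $C^2$, evaluable at unit cost, and bounded by $C$ together with its first two derivatives. Then $F(x,g(x))$ is estimable at cost $c$.*

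*Proof.* Use independent estimates of $g(x)$ with bounded $L^{2j}$ norm. Let $\delta_0$ be $F$ evaluated at one estimate. For $\ell\ge1$, let $u,u'$ be independent averages of $2^{\ell-1}$ estimates, and set

$$
\delta_\ell=F\Big(\frac{u+u'}2\Big)-\frac{F(u)+F(u')}2 .
$$

Taylor's theorem gives $|\delta_\ell|\le C|u-u'|^2$. The Marcinkiewicz–Zygmund inequality bounds the $L^{2j}$ norm of a centered average of $n$ i.i.d. variables by $C_jn^{-1/2}$ times their $L^{2j}$ norm. Hence $\|\delta_\ell\|_j\le C_j2^{-\ell}$. The means $\mathbb E\delta_\ell$ telescope to $F(g(x))$.

Draw $\ell$ with probability $a_\ell\propto2^{-(1+1/j)\ell}$ and return $\delta_\ell/a_\ell$. This is unbiased. Both its $j$-th moment and its expected number of calls are at most $C_j\sum_\ell2^{-\ell/j}<\infty$. ∎

We claim that $h_k^n(\omega)$ is estimable at cost $n$. This is clear for $k=D$. If it holds for $k$, rejection sampling makes $\pi_th_k^n$ estimable at cost $n+1/p(t)$. By Lemma 3, the same is true of $\alpha_t(\omega)f_{k-1}(\omega,\pi_th_k^n)$. Drawing $t=t_n$ takes $n$ proposals, so Lemma 1(i) proves the claim for $k-1$.

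Next apply Lemma 3 to $\partial f_{k-1}$ and draw $\lambda$ uniformly. This shows that $J_k^n(\omega,t)$ is estimable at cost $n+1/p(t)$. Upward induction in (3), again with Lemma 1(i), shows that $A_k^n(\omega)$ is estimable at cost $n$. Applying the same rules to (4), $\psi_k^n(\omega,t)$ is estimable at cost $n+1/p(t)$. Taking $j=2$ completes the proof. ∎

## Appendix C: Proof of Theorem 2 – Convergence Rate

Let $b_k$ be the quantity $b$ of Lemma 1(iii) at level $k$, and put $\bar b=\sum_k\mathbb Eb_k\ge1$. Lemma 1(ii) with $g(x)=\min(x,\sqrt T)$ gives

$$
\bar b\le2\sqrt T\,\Psi(T). \tag{11}
$$

**One replicate.** Given $G_k\le T$, the $k$-th term of (6) is retained with probability $G_k^{-1/2}$. Theorem 1 and Lemma 1(iii) therefore give

$$
\mathbb E|R_T|^2\le C\sum_k\mathbb E\sqrt{\min(G_k,T)}\le C\bar b,
$$

$$
|\mathbb ER_T-I|\le C\sum_k\mathbb P(G_k>T)\le\frac{C\bar b}{\sqrt T}.
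$$

For positive integers $x$ we have $\sqrt x\le\sum_{n\le x}n^{-1/2}\le2\sqrt x$. Hence

$$
\bar b/2\le\mathbb EQ\le2\sqrt2\,\bar b. \tag{12}
$$

By Lemma 1(iii) again, the expected cost of a replicate is at most

$$
C\,\mathbb EQ+C\sum_k\mathbb E\Big[\mathbb 1\{G_k\le T\}\,G_k^{-1/2}\Big(G_k+\frac1{p(S_k)}\Big)\Big]\le C\bar b.
$$

The second moment and cost bounds also hold for $T=\infty$, where $\bar b\le2\sum_k\mathbb E\sqrt{r_k}$. In that case $\mathbb E|R_\infty|\le C$, and $\mathbb ER_\infty=I$ by (5).

**The pilot.** Since $1\le Q\le DT$, Wald's identity gives $\mathbb EN'\,\mathbb EQ\le(D+1)T$. With (12), this bounds the expected cost of both the pilot and the main run by $CT$.

Markov's inequality gives $\mathbb P(N'\le x)\le x\,\mathbb EQ/T$. By independence, $\mathbb P(N\le x)\le(x\,\mathbb EQ/T)^2$, so

$$
\mathbb E\frac1N\le\int_0^\infty\min\Big\{1,\Big(\frac{\mathbb EQ}{Tu}\Big)^2\Big\}du=\frac{2\,\mathbb EQ}T.
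$$

The main run is independent of $N$. Therefore

$$
\mathbb E|\hat I_T-I|^2\le\mathbb E|R_T|^2\,\mathbb E\frac1N+|\mathbb ER_T-I|^2\le\frac{C\bar b^2}T,
$$

and (11) finishes the proof. ∎

## Appendix D: Proof of Theorem 3 – Lower Bounds

**A family of random models.** Fix $\delta\in(0,1]$ and finitely many *types* $i$. Each type has a probability $\nu_i$, a rational $u_i\in(0,1]$, and a bias $\beta_i\in[0,1]$. Choose a positive integer $a$ such that every $m_i=a/u_i$ is an integer. Let $M$ be large, and let $B$ be a much larger common multiple of the $m_i$. Both the parameter space and the outcome space are $\{1,\dots,B\}$.

Create $M$ *blocks* of each type. For each block $c$ of type $i$, independently choose a uniformly random map $x_c:\{1,\dots,B\}\to\mathbb Z/m_i$ with fibers of equal size. The possible outcomes are the pairs $y=(c,z)$ with $z\in\mathbb Z/m_i$. Name them by a uniformly random injection into $\{1,\dots,B\}$.

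Call $(\theta,y)$ a *hit* if $z-x_c(\theta)\in\{0,\dots,a-1\}$ modulo $m_i$. Set

$$
p(y\mid\theta)=\frac{\nu_i}M\Big(\frac{\delta\,\mathbb 1\{\text{hit}\}}a+\frac{1-\delta}{m_i}\Big),
$$

and give unused names likelihood zero. Give each outcome an independent fair sign $\sigma_y$. At hits, let the values $\phi(\theta,y)$ be conditionally independent signs of mean $\sigma_y\beta_i$. Put $\phi=0$ elsewhere.

Each outcome of type $i$ is a hit for exactly a fraction $u_i$ of the parameters. Hence

$$
r=\frac{\delta\,\mathbb 1\{\text{hit}\}}{u_i}+1-\delta,
$$

and the posterior probability of a hit is $\delta_i=\delta+(1-\delta)u_i$. The law of $r$ is the same for every realization of the model. As $B\to\infty$, the law of large numbers gives $\gamma(y)-\sigma_y\delta_i\beta_i\to0$ in probability for each outcome.

**An idealized experiment.** We reveal for free the type of each simulated outcome. We also reveal the hit indicator and $\phi$ at the pair that generated it. In the idealized experiment, calls are answered as follows.

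- A simulation returns a uniformly chosen name not mentioned before, with a type drawn from $\nu$. Its generating pair is a hit with probability $\delta_i$.
- A new parameter paired with a returned outcome is a hit with probability $u_i$, independently of the past.
- Hits carry signs as above. Names that have not been returned give zero.

Over $n$ calls, the real experiment can depart from this in three ways. Two simulations may use the same block, which has probability at most $n^2/M$. A name not yet returned may be in use, which has probability at most $M\sum_im_i/(B-n)$ per call. Finally, hits are sampled without replacement, which changes each conditional hit probability by at most $n/(B-n)$. The total variation distance between the two experiments thus vanishes as $B\to\infty$ and then $M\to\infty$.

**Reduction to testing.** Take two hypotheses of this form, both supported on $\mathcal M(\rho)$ and sharing $\nu,\delta,a,M,B$. We require that $\delta=1$ or that they also share the $u_i$. The likelihood value is then the same function of type and hit indicator under both.

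Suppose their limiting targets differ by $\Delta$. Suppose also that their idealized transcripts over $n=16T$ calls are within total variation distance $\frac12$. Run the algorithm for at most $n$ calls, and choose the hypothesis whose limiting target is closer to the output.

Under either hypothesis, the run is cut short with probability at most $1/16$. With probability tending to one, the true target is within $\Delta/4$ of its limit. The test therefore errs with probability at most $1/16+16\varepsilon^2/\Delta^2+o(1)$. The two error probabilities sum to at least $\frac12-o(1)$, so

$$
\varepsilon\ge\Delta/10. \tag{13}
$$

**Part (a).** Take $\delta=1$. Let the type be distributed as $\kappa=\min(\lfloor\rho\rfloor,T)$, with $u=1/\kappa$. Then $r=\kappa$, so the models lie in $\mathcal M(\rho)$. Put $\eta=1/(27\sqrt T)$. The two hypotheses are $\beta=\frac12$ and $\beta=\frac12+\eta\sqrt\kappa\le\frac34$.

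A simulation has the same law under both, because the first sign of an outcome is fair. Suppose the signs seen so far for an outcome sum to $j$. Its next sign is then positive with probability

$$
s_j(\beta)=\tfrac12\big(1+\beta\tanh(j\operatorname{artanh}\beta)\big).
$$

We have $\beta\le\operatorname{artanh}\beta$ and $|x|\operatorname{sech}^2x\le\frac12$. So on $[\frac12,\frac34]$,

$$
|s_j'(\beta)|\le\tfrac12\Big(1+\frac1{2(1-\beta^2)}\Big)\le2.
$$

Also $s_j(\frac12)\in[\frac14,\frac34]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, one evaluation contributes at most

$$
\frac1\kappa\cdot\frac{(2\eta\sqrt\kappa)^2}{3/16}\le22\eta^2.
$$

By the chain rule, the divergence between transcripts is at most $352/729<\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$. Finally,

$$
\Delta\ge\eta\,\mathbb E\sqrt\kappa\ge\frac1{27\sqrt2}\,\mathbb E\min\{1,\sqrt{\rho/T}\},
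$$

and (13) proves (a).

**Parts (b) and (c).** Fix $t\ge2$ with $\mathbb P(\rho\ge t)>0$, and put $\kappa=\lfloor t\rfloor-1\ge t/3$. Choose a positive rational

$$
x\le\tfrac1{96}\min\{\mathbb P(\rho\ge t),\,t/T\},
$$

so that $nx/\kappa\le\frac12$.

For (b), take $\delta=1$ and two types. The ordinary type has $u=1$ and $\beta=0$. The special type has probability $x$ and $u=1/\kappa$, with $\beta=0$ under one hypothesis and $\beta=1$ under the other. These models lie in $\mathcal M(\rho)$, and $\Delta=x$.

The transcripts can be coupled to agree until a special outcome receives a second hit. The evaluations are fixed in advance, so each causes this with probability at most $x/\kappa$. The total variation distance is thus at most $\frac12$.

For (c), take a single type with $\delta=x$ and $u=x/\kappa$, and again compare $\beta=0$ with $\beta=1$. At hits, which have posterior probability between $x$ and $2x$, we have $r\le\kappa+1\le t$. Elsewhere $r\le1$. So the models lie in $\mathcal M(\rho)$, and $\Delta\ge x$ for the target $\mathbb E|\gamma|$.

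The transcripts can be coupled to agree until an evaluation at a new pair finds a hit. Even for an adaptive algorithm, this has probability at most $nu\le\frac12$.

In both cases (13) gives $\varepsilon\ge x/10$. Taking the supremum over $x$ and $t$ completes the proof. ∎

## Appendix E: Proof of Theorem 4 – Linear Links

All the functions $h_k$, $h_k^n$ and $A_k^n$ take values in $[-1,1]$. Modifying the links outside this interval therefore shows that (5) holds, with $J_k^n=g_{k-1}$.

Equations (2) and (3) are now linear. Each can be estimated using one ladder, one draw from $\pi_t$ and one recursive call. The estimates lie in $[-1,1]$, and by Lemma 1(i) their expected cost is at most $CDn$. Using independent runs for the factors in (4) gives $|\hat\psi_k^n|\le3$ at expected cost at most $C(Dn+1/p(t))$.

Choose $k$ uniformly and return $D$ times the $k$-th term of $R_\infty$. This is unbiased. By Lemma 1, its second moment is at most $9D\sum_k\mathbb E\sqrt{G_k}\le CD\Sigma$. As in Appendix C, its expected cost is at most $D^{-1}\sum_kCD\,\mathbb E[p(S_k)^{-1/2}]\le C\Sigma$. ∎

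## Appendix F: Proof of Theorem 5 – Expected Information Gain

**Parts (a) and (b).** Given $(\omega,U)$, the variable $G'$ is geometric with success probability $p=p(S)$. By (9),

$$
\mathbb E[H_{G'-1}\mid\omega,U]=\sum_{n\ge1}\frac{(1-p)^n}n=-\log p=\log r+\log U-\log V.
$$

Given $y$, both $\log U$ and $\log V$ have mean $-1$ and variance $1$. This proves (a). It also shows that

$$
\log w(\omega)-H_{G'-1}-\log Z=-(H_{G'-1}+\log p)+(\log V-\log U)
$$

has mean zero given $y$.

The two brackets are orthogonal, since the first has mean zero given $(\omega,U)$. The second has mean square at most $4$. For a geometric $G'$, the variance of $H_{G'-1}$ is $\sum_{n\ge1}(1-p)^n/n^2\le\pi^2/6$ (van Opheusden et al., 2020). This proves (b).

**Part (c).** Use the pilot of Section 3.2 with the replicate

$$
R=\sum_{n\le\min(G'-1,\,L,\,T)}n^{-1/2}.
$$

Its mean is $\sum_{n\le T}\mathbb P(G'>n)/n$. By (a), Jensen's inequality and Lemma 1(ii), the absolute bias is at most

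$$
\mathbb E\log\Big(1+\frac{G'}T\Big)\le2\,\mathbb E\log\big(1+(pT)^{-1/2}\big)\le4\,\mathbb E\log\big(1+\sqrt{r/T}\big).
$$

Since $G'\le G$, we have $R^2\le4Q$, and a replicate costs at most $CQ$. The argument of Appendix C then gives expected cost at most $CT$ and variance at most $C\Psi(T)^2$. The inequality $\min(1,x)\le\log(1+x)/\log2$ completes (c).

**Part (d).** Use the models of Appendix D with $\delta=1$ and $\beta=0$. Let the type be distributed as $\kappa=\min(\lfloor\rho\rfloor,\kappa_*)$ for an integer $\kappa_*\ge2$. The information gain is $\mathbb E\log(1/u)$.

The first hypothesis has $u=1/\kappa$. With $\eta=1/(27\sqrt T)$, the second has a rational $u'$ satisfying

$$
\sqrt u+\eta/2\le\sqrt{u'}\le\sqrt u+\eta.
$$

Both are supported on $\mathcal M(\rho)$, and $u'\le\frac34$. Simulations have the same law under both. Each evaluation contributes Kullback–Leibler divergence at most

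$$
\frac{(u'-u)^2}{u'(1-u')}\le16\eta^2.
$$

The total is at most $256/729<\frac12$, so (13) applies. By concavity of the logarithm,

$$
\Delta\ge2\,\mathbb E\log\big(1+\eta\sqrt\kappa/2\big)\ge\frac1{27\sqrt2}\,\mathbb E\log\Big(1+\sqrt{\min(\rho,\kappa_*)/T}\Big).
$$

Letting $\kappa_*\to\infty$ proves (d). ∎
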